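# Compositional Hardness Without a Noise Assumption: The Exact Price of Too Few Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolf et al. argued that a language model needs exponentially more samples to solve several coding sub-problems in one context than in separate contexts. Their proof assumes that the sub-problems add random noise to each other's logits. In this work, we prove such a gap from the transformer architecture alone, and determine how it depends on the number of contexts.

We construct a code base of $n$ lines with $k$ sub-problems. Each has an $L$-bit solution that a two-layer transformer of polylogarithmic width finds with certainty. With $A\le k$ contexts, the best achievable generation complexity is $\Theta(2^{(k-A)L})$: each context solves one sub-problem, and the rest must be guessed. The lower bound allows any constant depth, width $n^{\Omega(1)}$, any adaptively chosen reading order, and $n^{1-\epsilon}$ tokens of chain of thought and communication. We also find the exact exponent for every pattern of imports between the modules of this code base.

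## 1 Introduction

A large programming task can be given to one instance of a large language model (LLM), or divided among agents with separate contexts. Wolf et al. [1] compare these options through *generation complexity*, the expected number of samples needed to obtain a correct program. For a problem $x$ composed of $x_1,x_2$, with solution lengths $L_1,L_2$, they derive

$$N(P,x)\ \ge\ N(P,x_1)\,N(P,x_2)\,e^{\Delta(L_1+L_2)/4}.$$

They attribute the gap to *screening*, an interference between sub-problems that share a context.

That inequality is conditional. It assumes symmetric noise on the logits, bounded confidence at each step, and a limit on the number of correct programs. It leaves open whether the gap belongs to the architecture, or would disappear with better training, a larger model, a rearranged prompt or a chain of thought (CoT). A recent controlled study found no inherent accuracy gain from separate contexts on newer models [2], which makes the question more pressing.

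In this work, we show that the gap is unavoidable for some problems whose code base nearly fills the context window. We allow arbitrary weights and decoding rules, and an orchestrator of unlimited computational power that decides what each context reads. There are still two sub-problems, each easy for a very small transformer, that a polynomially wider and much deeper transformer cannot solve together.

The cause is causal attention. In any layout some lines are read last, and too few positions follow them to process their effect on the modules that import them. A second context can place a different module last.

We quantify this exactly. Let $I_a$ be the set of modules imported by module $a$, and define

$$\mu_A=\min_{Z\subseteq[k],\ 1\le |Z|\le A}\ \#\{a: Z\subseteq I_a\}.$$

For our family of problems, the optimal generation complexity with $A$ contexts is $\Theta(2^{\mu_A L})$ (Theorem 1). It is attained by two-layer agents that never communicate.

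## 2 Related Works

**Theory of multi-agent LLM systems:** Anchan and Sen [3], like [1], start from a postulated cost of a crowded context. Rizvi-Martel et al. [4] prove depth and communication bounds for hard-attention agents that receive disjoint parts of the input. They also show that one agent can replay a multi-agent protocol with a comparable total number of tokens. Qiao et al. [5] separate a fixed transformer from an agent with external memory at the level of computability. Our bound concerns softmax agents that may each read the whole input. To our knowledge, it is the first unconditional hierarchy in the number of such contexts.

**Lower bounds for transformers:** Communication arguments for one layer appear in [6, 7]. The closest result is that of Chen, Peng and Wu [8]: a $D$-layer decoder needs more than $n^{2^{-4D}}$ bits per position to compose $D$ functions. It is a worst-case bound for one context in a prescribed order, and a short CoT solves their task. From [8] we take the idea of cutting a context into shrinking blocks, with earlier blocks answering queries without remembering them. CoT lower bounds for hard attention and for a bounded-bandwidth model appear in [9, 10]. Our result requires exponentially small success probability over all orders and several communicating contexts.

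**Input order and communication complexity:** Arora et al. [11] show that input order affects the memory needed by recurrent models. Ďuriš et al. [12] prove a hierarchy in the number of input partitions available to a two-party protocol, a classical analogue of our hierarchy. Our proof adapts the repeated Cauchy–Schwarz argument of Babai, Nisan and Szegedy [13] and the isolation argument of Valiant and Vazirani [14]. We prove the versions that we use.

## 3 Framework

### 3.1 Transformers

**Definition 1.** A *transformer of depth $D$ and size $b$* computes states $h_p^0,\dots,h_p^D\in\{0,1\}^b$ at each position $p$. The state $h_p^0$ is a function of the token at $p$. Layer $\ell$ scans positions $q=1,\dots,p$ with a $b$-bit accumulator:

$$\sigma_0=\iota_{\ell,p}(h_p^{\ell-1}),\qquad \sigma_q=\psi_{\ell,p,q}(\sigma_{q-1},h_p^{\ell-1},h_q^{\ell-1}),\qquad h_p^\ell=\phi_{\ell,p}(\sigma_p,h_p^{\ell-1}).$$

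The embedding and the maps $\iota,\psi,\phi$ are arbitrary and may depend on the position.

Finite-precision softmax attention, accumulated from left to right, has this form. The accumulator holds each head's running maximum, numerator and denominator. Thus $b$ is of the order of width times precision, as in [8]. The definition allows any positional encoding, causal mask, logit scaling or feed-forward network.

### 3.2 Generation Complexity With Several Contexts

A *code base* is a string $X\in\{0,1\}^n$, whose coordinates we call lines.

**Definition 2.** A *system with $A$ contexts and budget $T$* is a randomized controller of unlimited computational power that cannot see $X$. It maintains $A$ initially empty transformer contexts, each of depth $D$ and size $b$. At each step it does one of the following:

1. It appends a position to a context and chooses that position's maps. The position holds either a line $X_v$ or a token of the controller's choice.
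2. It reads the last-layer state of an existing position.

Each context has at most $n+T$ positions, and there are at most $T$ reads in total. The sequence of states read is the *transcript*. At the end, the controller outputs programs $y_1,\dots,y_k$.

Sampling a token takes one read. The definition therefore covers any decoding rule, thoughts interleaved with reading, and messages between agents. Lines may be reordered, omitted or repeated. Instructions placed before the first line are free, since they can be absorbed into $\iota$. The case $A=1$ includes an LLM that reads the code base once, in any order, and generates $T$ tokens.

**Definition 3** (after [1]). The *generation complexity* of a system $\mathcal S$ on $X$ is

$$N(\mathcal S,X)=\frac{1}{\Pr[\,y_1,\dots,y_k\text{ are all correct}\,]}.$$

### 3.3 Compositional Problems With Imports

Let $kL$ divide $n$. Split the lines into equal modules $V_1,\dots,V_k$. Split each $V_a$ into $L$ consecutive groups $V_{a,1},\dots,V_{a,L}$ of $M=n/(kL)$ lines. Module $a$ imports a set of modules $I_a\subseteq[k]\setminus\{a\}$, whose lines form the set $V(I_a)$.

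Put $t=\lceil\log_2 n\rceil+3$ and $R=(k-1)D$. Each line $v$ has a label $\kappa(v)\in\{0,1\}^{4t^3}$. A *selector* is the set of lines satisfying a list of at most $t$ conditions of the form $\kappa(v)_e=\beta$. Each line $u$ has selectors $S_{u,1},\dots,S_{u,R}$. The labels and selectors form the *wiring*, which is public and independent of $X$.

Define $f_a:[L]\to\{0,1\}$ by

$$f_a(j)=\sum_{u\in V_{a,j}}X_u\prod_{i=1}^{R}\Big(\sum_{v\in S_{u,i}\cap V(I_a)}X_v\Big)\pmod 2.\tag{1}$$

In words, each line of module $a$ runs $R$ parity checks on the imported modules. The value $f_a(j)$ is the parity of the number of lines in group $j$ that equal 1 and pass all their checks.

Sub-problem $x_a$ asks for a stand-alone program implementing $f_a$, with no access to $X$ at run time. An $L$-bit lookup table is one solution, and every equivalent program also counts. The compositional problem $x$ asks for all $k$ programs.

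## 4 Results

We first derive a form of screening from the architecture: whatever a system does, its transcript reveals almost nothing about at least $\mu_A$ sub-problems. Set $J=kR$ and $g=2^{R+6}kb$, and consider the condition

$$n\ \ge\ 16\,kLRt\,(25t)^R\,g^{J}\,(T+kL).\tag{2}$$

**Lemma 1.** *If (2) holds, there is a wiring with the following property. Take any import sets, any $A<k$, and any deterministic system with $A$ contexts. For each transcript $\tau$ there is a set $H_\tau\subseteq[k]$ with $|H_\tau|\ge\mu_A$ such that, for uniform $X$ and every tuple of tables $w$,*

$$\Big|\Pr\big[\tau\text{ and }(f_a)_{a\in H_\tau}=w\big]-2^{-|H_\tau|L}\Pr[\tau]\Big|\ \le\ 2^{-16b(T+kL)}.$$

The proof is in Appendix C. The idea is that the first $n-s$ positions of a context miss at least $s$ lines. In one layer, these positions can pass only a short message to a tail much shorter than $s$. Using a different value of $s$ for each layer, we turn the system into a sequence of short messages, each blind to a large set of lines. Such messages cannot correlate with (1) when all those lines are imported by module $a$.

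**Theorem 1.** *Fix $k\ge2$, $D\ge2$ and $\epsilon\in(0,\frac12]$, and let $\gamma=\epsilon/(k^2D)$. For all sufficiently large $n$ and all $L\le n^\gamma$ with $kL\mid n$, there is a wiring such that the following hold for all import sets and all $A\in[k]$.*

*(i) Every system with $A$ contexts, depth $D$, size $b\le n^\gamma$ and budget $T\le n^{1-\epsilon}$ succeeds on a uniform $X$ with probability at most*

$$(1+2^{-L})\,2^{-\mu_AL}.$$

*Hence, for every $\delta\in(0,1)$, all but a $\delta$ fraction of code bases satisfy $N(\mathcal S,X)\ge\frac\delta2\,2^{\mu_AL}$.*

*(ii) Some system with $A$ contexts and budget $kL+1$ has $N(\mathcal S,X)=2^{\mu_AL}$ for every $X$. Its contexts are two-layer softmax transformers of polylogarithmic size, and they exchange no messages.*

The proof is in Appendix D. The two success probabilities agree up to the factor $1+2^{-L}$. Within the stated limits, extra width, depth, reasoning and communication therefore give essentially no improvement.

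The bound also limits the value of a good decomposition. Suppose a planner sees $X$ and chooses among $2^h$ systems. Summing (i) over those systems shows that it reduces the exponent $\mu_AL$ by at most $h$.

### 4.1 Generation Complexity for Two Sub-Problems

When two modules import each other, $\mu_1=1$ and $\mu_2=0$. This gives the inequality of [1] with $\Delta=2\ln2$, up to a constant factor.

**Corollary 1.** *Let $k=2$, $I_1=\{2\}$, $I_2=\{1\}$ and $L_1=L_2=L$. Let $P$ be any transformer within the limits of Theorem 1(i) that solves each sub-problem with certainty in its own context. Such transformers exist. For any fixed strategy for running $P$ in one context with budget $n^{1-\epsilon}$, all but a $\delta$ fraction of code bases satisfy*

$$N(P,x)\ \ge\ \tfrac{\delta}{2}\,N(P,x_1)\,N(P,x_2)\,2^{(L_1+L_2)/2}.$$

The depth need not be constant. For $k=2$, polylogarithmic $b$ and $L\le n^{\epsilon/4}$, condition (2) holds up to $D=c\sqrt{\log n}$, where $c>0$ depends only on $\epsilon$.

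### 4.2 Generation Complexity for Many Agents

If every module imports all the others, then $Z\subseteq I_a$ exactly when $a\notin Z$. Thus $\mu_A=k-A$.

**Corollary 2.** *For these imports, the optimal success probability with $A$ contexts is $2^{-(k-A)L}$, up to a factor $1+2^{-L}$. In particular, $k$ small agents succeed with certainty, while any $k-1$ communicating agents within the limits of Theorem 1(i) succeed with probability at most $2^{1-L}$.*

Other import patterns behave differently:

- If the imports are acyclic, some module is imported by no other. Then $\mu_1=0$, and one context suffices.
- If they form a directed cycle, then $\mu_1=1$ and $\mu_2=0$. One context is exponentially worse than two.

For the cycle, the construction in Appendix D needs only two modules per sub-problem. So $k$ agents with windows of about $2n/k$ tokens outperform one agent whose window holds the entire code base.

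The budget $n^{1-\epsilon}$ cannot be replaced by $n$. With $n/k+kL+1$ additional positions, one context solves all the sub-problems (Appendix D).

## 5 Discussion

We have shown that in-context hardness of composition can hold for every choice of weights, prompt order and decoding rule. For the problems studied here, its exponent is determined by the imports and the number of contexts.

The comparison is at equal window length. A context long enough to replay all the agents can match them, in agreement with [2, 4]. Theorem 1 shows that a polynomially wider model cannot substitute for that extra length.

The result has limitations. It is asymptotic and uses finite precision. The problems are synthetic, and their wiring is chosen at random. We do not claim that this mechanism explains the short-prompt experiments of [1]. It remains open whether a similar law holds at polynomial depth.

## A Choice of the Wiring

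Define the scales

$$s_i=g^{J+1-i}(T+kL),\qquad i=1,\dots,J+1,$$

and put $\theta=1/(25t)$. Condition (2) then reads $\theta^RM\ge16Rts_1$. For sets of lines $B=(B_1,\dots,B_R)$, let $\det_u(B)$ be the determinant over $\mathbb F_2$ of the matrix $(|S_{u,i}\cap B_r|)_{i,r\in[R]}$.

**Lemma 2.** *Under (2), there is a wiring with the following property. For all pairwise disjoint nonempty sets $B_1,\dots,B_R$, each of size at most $s_1$, every group contains more than $2ks_1$ lines $u$ with $\det_u(B)=1$.*

*Proof.* We first choose the labels. Let $d=4t^3$. By Hoeffding's inequality, two uniform labels agree in more than $(1+1/t)d/2$ coordinates with probability at most $e^{-2t}$. Since $n^2e^{-2t}<1$, we can fix labels for which no pair does.

Now draw all selectors independently, as follows. Choose $j$ uniformly in $[t]$. Then choose $j$ conditions $\kappa(v)_e=\beta$, with all coordinates $e$ and bits $\beta$ uniform and independent. Given $j$, distinct lines $v,v'$ satisfy

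$$\Pr[v\in S]=2^{-j},\qquad \Pr[v,v'\in S]\le4^{-j}(1+1/t)^j\le e\,4^{-j}.$$

Let $C$ be a nonempty set of lines. For $j=\lceil\log_2|C|\rceil+3\le t$, the number $\rho=|C|2^{-j}$ lies in $(1/16,1/8]$. Given this $j$,

$$\Pr[|S\cap C|=1]\ \ge\ \rho-e\rho^2\ \ge\ \tfrac1{16}\left(1-\tfrac e8\right)\ >\ \tfrac1{25}.$$

Hence $|S\cap C|$ is odd with probability at least $\theta$.

Fix $B$ and $u$, and reveal the rows of the matrix one at a time. Before each row, choose a nonzero $\xi\in\mathbb F_2^R$ orthogonal to all earlier rows. The inner product of the new row with $\xi$ is $|S_{u,i}\cap C|$ mod 2, where $C=\bigcup_{\xi_r=1}B_r$ is nonempty. So the new row lies outside the span of the earlier ones with probability at least $\theta$. Therefore $\Pr[\det_u(B)=1]\ge\theta^R$.

These events are independent for different $u$. By the Chernoff bound, a given group has fewer than $\theta^RM/2$ such lines with probability at most

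$$e^{-\theta^RM/8}\le e^{-2Rts_1}.$$

There are at most $n^{Rs_1+1}\le2^{2Rts_1}$ choices of $B$ and a group, so some wiring avoids all these events. Finally, $\theta^RM/2\ge8Rts_1>2ks_1$. ∎

## B A Correlation Bound

Let the variables be partitioned into sets $Y_0,Y_1,\dots,Y_R$, with $n_r=|Y_r|$.

An *$R$-round protocol* has a reader who sees all variables except those in $Y_0$. In round $r=1,\dots,R$, the reader sends a question to oracle $r$ and receives an answer. Oracle $r$ sees only this question and the variables outside $Y_r$. The question and answer have fixed lengths totalling at most $c_r$ bits. At the end, the reader outputs a number in $[-1,1]$. Its behavior is defined for every possible sequence of answers.

For an $\mathbb F_2$-valued function $Q$, write $\partial_BQ(X)=Q(X)+Q(X+\mathbf 1_B)$. Call $Q$ *nondegenerate* if the following holds for all nonempty $B_r\subseteq Y_r$, $r\in[R]$, and all values of the variables outside $Y_0$: the function $\partial_{B_1}\cdots\partial_{B_R}Q$ equals 1 on exactly half of the assignments to $Y_0$.

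**Lemma 3.** *Suppose that $n_r\ge4n_{r+1}$ for $1\le r<R$, and that $2^{R-r+2}c_r+2\le n_r$ for $r\in[R]$. If $F$ is the output of an $R$-round protocol and $Q$ is nondegenerate, then for uniform inputs*

$$\big|\mathbb E[F\,(-1)^Q]\big|\le2^{-n_R/4}.$$

*Proof.* We use induction on $R$. Write the input as $(U,W)$, where $W$ is the assignment to $Y_R$. Splitting on the last question $q$ and its answer $o$ gives

$$F(U,W)=\sum_{q,o}O_{q,o}(U)\,G_{q,o}(U,W).$$

Here $O_{q,o}$ indicates that oracle $R$ answers $o$ to $q$, so it does not depend on $W$. The function $G_{q,o}$ is zero unless the reader asks $q$ in round $R$. In that case it is the output the reader would give on receiving $o$. Thus $G_{q,o}$ takes values in $[-1,1]$ and is computed in the first $R-1$ rounds.

Fix $(q,o)$ and drop the subscripts. By Cauchy–Schwarz, with $W'$ an independent copy of $W$,

$$\big|\mathbb E[OG(-1)^Q]\big|^2\le\mathbb E_{W,W'}\,\mathbb E_U\Big[G(U,W)\,G(U,W')\,(-1)^{Q(U,W)+Q(U,W')}\Big].$$

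The event $W=W'$ has probability $2^{-n_R}$. Fix $W\ne W'$. The exponent is then $\partial_{B_R}Q(U,W)$ for a nonempty $B_R\subseteq Y_R$.

- If $R=1$, the product of the two $G$'s does not depend on $U$. The inner expectation is zero by nondegeneracy.
- If $R>1$, run the two protocols for $G$ side by side. This computes their product in $R-1$ rounds with costs $2c_r$, which satisfy the hypothesis for $R-1$. The exponent is nondegenerate for $Y_0,\dots,Y_{R-1}$. By induction, the inner expectation has absolute value at most $2^{-n_{R-1}/4}\le2^{-n_R}$.

Each of the at most $2^{c_R}$ terms therefore contributes at most $2^{(1-n_R)/2}$. Since $4c_R+2\le n_R$, their sum is at most $2^{-n_R/4}$. ∎

## C Proof of Lemma 1

Use the wiring of Lemma 2, and fix a transcript $\tau$. It determines all the controller's actions, so it fixes the layouts, the maps, and the at most $T$ positions that are read. Call these positions *marked*.

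Let $F(X)$ be the indicator that, in these fixed contexts, every marked position has the last-layer state recorded in $\tau$. Appending a position does not change earlier states. By induction on the controller's steps, $F(X)=1$ exactly when the run on $X$ has transcript $\tau$.

**Choosing the screened sub-problems.** At scale $i$, call the first $n-s_i$ positions of a context its *head*, and the remaining positions its *tail*. A shorter context is all head. The tail has at most $s_i+T\le2s_i$ positions.

At least $s_i$ lines do not occur in the head, so some module has at least $s_i/k$ such lines. There are $J=kR$ scales $i\in[J]$. Hence for each context $c$, a single module $z_c$ has this property at $R$ or more scales. Put

$$Z=\{z_1,\dots,z_A\},\qquad H_\tau=\{a:Z\subseteq I_a\}.$$

Then $|H_\tau|\ge\mu_A$. Also $H_\tau\cap Z=\emptyset$, because no module imports itself.

**Choosing the variables.** Pad the last context with layers that copy their input, so that the contexts have $R$ layers in total. This is possible because $AD\le R$.

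Give each context $c$ as many scales as it has layers, chosen from those at which $z_c$ has the property above, and use no scale twice. A greedy choice works, since each context has at least $R$ candidates and only $R$ scales are assigned in all. List the assigned scales as $i_1<\dots<i_R$. Within each context, match its scales to its layers in increasing order.

For $r=R,\dots,1$, let $c$ be the context that owns $i_r$. Choose a set $Y_r\subseteq V_{z_c}$ of $n_r=s_{i_r}/(2k)$ lines that do not occur in the head of $c$ at scale $i_r$. The sets already chosen have total size at most $n_r$, and there are at least $2n_r$ candidates. So the sets can be taken disjoint.

Let $K$ be the set of lines that occur in the scale-1 tail of some context. Then $|K|\le2ks_1$. Let $Y_0$ consist of the lines outside $K\cup Y_1\cup\dots\cup Y_R$. Fix arbitrary values for all lines outside $Y_0\cup\dots\cup Y_R$. The reader now knows every line in $K$.

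**A protocol for $F$.** Suppose round $r$ corresponds to layer $\ell$ of context $c$, and write $i=i_r$. We maintain the following invariant: before the round, the reader knows the layer-$(\ell-1)$ states throughout the scale-$i$ tail of $c$. For $\ell=1$ this holds because the reader knows $K$.

Let $E$ consist of the scale-$(i+1)$ tail and the marked positions in the scale-$i$ tail. Then $|E|\le s_{i+1}+2T\le3s_{i+1}$. The round proceeds as follows.

1. The reader sends the layer-$(\ell-1)$ states of $E$.
2. The head contains no line of $Y_r$, so by causality the oracle can compute all states in the head, at all layers. For each position of $E$, it returns the layer-$\ell$ accumulator after scanning the head.
3. The reader continues these scans through the tail, and obtains the layer-$\ell$ states of $E$.

The next scale of context $c$, if there is one, is at least $i+1$. Its tail lies in $E$, so the invariant is preserved.

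If $\ell$ is the last layer of $c$, the oracle also returns the last-layer states of the marked positions in the head. After all $R$ rounds, the reader knows every marked state and outputs $F$.

Round $r$ costs at most

$$c_r=7b\,s_{i_r+1}=\frac{14\,n_r}{2^{R+6}}$$

bits. We have $n_r\ge4n_{r+1}$ and

$$n_R\ge\frac{s_J}{2k}\ge64\,b\,(T+kL).$$

Hence $2^{R-r+2}c_r+2\le\frac7{16}n_r+2\le n_r$. The numerical hypotheses of Lemma 3 hold.

**Nondegeneracy.** For a nonzero $\alpha\in\mathbb F_2^{H_\tau\times[L]}$, let $Q_\alpha=\sum_{a,j}\alpha_{a,j}f_a(j)$. Take nonempty sets $B_r\subseteq Y_r$.

For linear forms $\lambda_1,\dots,\lambda_R$ over $\mathbb F_2$,

$$\partial_{B_1}\cdots\partial_{B_R}\prod_{i=1}^R\lambda_i=\sum_{\pi}\prod_{i=1}^R\lambda_i(\mathbf 1_{B_{\pi(i)}})=\det\big(\lambda_i(\mathbf 1_{B_r})\big)_{i,r},$$

where $\pi$ ranges over the permutations of $[R]$. To see this, expand the product at each of the $2^R$ shifted inputs. A term that does not use some $B_r$ occurs an even number of times and cancels.

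For $a\in H_\tau$, every $B_r$ lies inside $V(I_a)$ and is disjoint from $V_a$. Applying the identity to (1) gives

$$\partial_{B_1}\cdots\partial_{B_R}Q_\alpha=\sum_{a,j}\alpha_{a,j}\sum_{u\in V_{a,j}}\det\nolimits_u(B)\,X_u.$$

Choose $(a,j)$ with $\alpha_{a,j}=1$. By Lemma 2, some $u\in V_{a,j}\setminus K$ has $\det_u(B)=1$. Since $a\notin Z$, this line is outside $Y_1,\dots,Y_R$, so it belongs to $Y_0$. The displayed linear function therefore has a nonzero coefficient on $Y_0$, and $Q_\alpha$ is nondegenerate.

**Conclusion.** Apply Lemma 3 and average over the fixed lines. For every $\alpha\ne0$,

$$\big|\mathbb E[F(-1)^{Q_\alpha}]\big|\le2^{-n_R/4}\le2^{-16b(T+kL)}.$$

Fourier inversion gives

$$\Pr\big[\tau\text{ and }(f_a)_{a\in H_\tau}=w\big]=2^{-|H_\tau|L}\sum_\alpha(-1)^{\langle\alpha,w\rangle}\,\mathbb E[F(-1)^{Q_\alpha}].$$

The term $\alpha=0$ contributes $2^{-|H_\tau|L}\Pr[\tau]$. The remaining terms together contribute at most $2^{-16b(T+kL)}$ in absolute value. ∎

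## D Proof of Theorem 1

**Proof of (i).** It suffices to take $b=\lfloor n^\gamma\rfloor$ and $T=\lfloor n^{1-\epsilon}\rfloor$. The right side of (2) is then at most

$$n^{1-\epsilon+(J+1)\gamma}(\log n)^{O(1)}.$$

Since $J+1<k^2D$, we have $(J+1)\gamma<\epsilon$, so (2) holds for large $n$. Use the wiring of Lemma 1.

If $A=k$, then $\mu_A=0$ and the claim is trivial. Otherwise, fix the controller's randomness. The controller becomes a decision tree of depth at most $T$ and branching at most $2^b$, so it has at most $2^{bT}$ transcripts.

A transcript determines the output programs. Each program implements at most one table. By Lemma 1, the success probability is at most

$$\sum_\tau\Big(2^{-\mu_AL}\Pr[\tau]+2^{-16b(T+kL)}\Big)\le2^{-\mu_AL}+2^{-16kL}\le(1+2^{-L})\,2^{-\mu_AL}.$$

Averaging over the controller's randomness proves the first claim. Markov's inequality over $X$ proves the second.

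**Proof of (ii).** We first describe a softmax head that counts. The context begins with a start token, and every other position carries Boolean features. A query lists required values of some features.

The key of a position lists its features and their negations. The key of the start token is zero. The number of requirements that a position violates is then an inner product of a query vector with its key. Let the score be $-\Lambda$ times this number, and let the value be the indicator of the start token.

Use $O(\log n)$-bit fixed-point arithmetic, and choose $\Lambda=O(\log n)$ large enough that $e^{-\Lambda}$ rounds to zero. The head returns $1/(1+m)$, rounded, where $m$ is the number of visible non-start positions meeting all requirements. With a large enough constant in the precision, this determines $m$.

A ReLU network of polylogarithmic size then computes the parity of $m$. It extracts the binary digits of its fixed-point input and simulates a Boolean circuit for division and rounding. We use such networks as feed-forward blocks.

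For a module $z$, form a context containing the start token, all lines outside $V_z$, the lines of $V_z$, and then the output positions. Positional encodings supply the labels, line and group indices, module memberships and queries. Each encoding has polylogarithmic length and is independent of $X$. This context solves every sub-problem $a$ with $z\notin I_a$, as follows.

*Layer 1.* The $q$-th line of $V_z$ acts for the $q$-th line $u$ of $V_a$. It can attend to $u$ and to all of $V(I_a)$, because $z\notin I_a$. One head retrieves $X_u$, by requiring index $u$ and bit 1. For each $i\in[R]$, another head counts the lines of $S_{u,i}\cap V(I_a)$ with bit 1. The feed-forward block computes the summand of $u$ in (1) and stores it as a Boolean feature. At most $k(R+1)$ heads serve all $a$. All other positions use empty queries.

*Layer 2.* The output position for $(a,j)$ counts the lines in group $j$ of $V_z$ whose stored summand for $a$ is 1. The parity of this count is $f_a(j)$, which is emitted by greedy decoding.

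The weights do not depend on $z$. Only the layout and its positional encodings do.

Now choose a set $Z$ attaining $\mu_A$, and open one such context for each $z\in Z$. Assign each sub-problem $a$ with $Z\not\subseteq I_a$ to a context with $z\notin I_a$. Guess the remaining $\mu_A$ tables uniformly at random. Each context has at most $n+kL+1$ positions, and there are at most $kL$ reads. The success probability is exactly $2^{-\mu_AL}$ for every $X$. ∎

Finally, suppose $n/k$ blank positions follow the whole code base. They can take the role of $V_z$ for all sub-problems at once, which proves the last claim of Section 4.2.
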